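# On Retiming AI Data Center Workloads in Power Systems: Fleet-Size-Independent Frequency Bounds and a Minimax Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Switched differential-algebraic models of power systems with AI data centers treat workload switching as given, and the frequency excursions they predict grow with the number of jobs. We instead use the job timers as control inputs. The grid is a DC power-flow model with a frequency divider. Jobs are periodic or semi-Markov, with known statistics and with mode powers that do not depend on speed. We construct a law under which each job varies its speed within fixed limits, using its own state and the instantaneous local frequency, and buffers a fraction of its power swing whose mean is of second order in the speed variation. From almost every initial condition, the long-run mean-square frequency deviation obeys a bound that is independent of the number of jobs and of any resonance with the grid. We then prove a lower bound for all causal schedulers with a comparable buffering budget, including centralized ones. In the worst case over fleets, the optimal product of damping-weighted mean-square frequency deviation and normalized retiming effort is exactly $(\sum_i d_i/m_i)^2$ on every network without turbine governors, where $d_i$ and $m_i$ are bus damping and effective inertia. The local law attains this value. With governors, the formula holds within a factor of four.

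**Index Terms.** Transmission systems, data centers, stochastic hybrid systems, decentralized control, fundamental limits.

## I. Introduction

AI jobs alternate between phases with very different power demands, and the resulting swings can force electromechanical oscillations [2]. At resonance, the admissible size of a training cluster is proportional to the damping of the excited mode [3]. Proposed remedies include rack-level power conditioning [4] and coordinated launch times [5]. Feedback on the jobs requires care, because load-dependent throttling can make independent jobs synchronize [6].

Shenoy *et al.* [1] model a transmission system with AI data centers as a switched affine differential-algebraic equation (DAE) driven by timers. They prove practical stability for training workloads and recurrence for inference workloads. These results describe the response to a given load, and that response grows with the fleet. By linearity, $N$ independent stationary copies of a job multiply the mean-square frequency deviation by $N$, and $N$ synchronized copies multiply it by $N^2$.

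Two features of their model suggest a remedy. The timer rate is free within an interval, so it can serve as a control input. Moreover, the frequency that the divider assigns to a datacenter bus is the output conjugate to that bus's load in the energy balance of the grid. We therefore ask how much frequency quality a given amount of retiming can buy, for the worst fleet, and whether communication is needed to obtain it. We work in the DC model with known job statistics, speed-independent mode powers, and instantaneous measurements. The contributions are as follows.

1. We give a local law with hard speed limits and a small amount of buffering. From almost every initial condition, it bounds the long-run mean-square frequency deviation independently of the fleet (Theorem 1). The bound extends to lossless sine-coupled networks of dynamic buses along trajectories that keep synchronism.
2. With a precomputed shared dither and stationary initial job states, we obtain Gaussian tail bounds for all differential states at every time. These bounds are also independent of the fleet (Theorem 2).
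3. We prove a lower bound for every causal scheduler whose buffering is negligible compared with its retiming (Theorem 3). It determines the minimax trade-off exactly without governors, and within a factor of four with them (Theorem 4).

The closest earlier design is due to Bušić and Meyn [7]. They use a Poisson equation built from the time-reversed chain to make the *linearized mean-field* response of Markov loads positive real. Our surplus function adapts that idea to time changes. Kasis and Lestas [8] give conditions that prevent synchronization of thermostatic loads in large populations. The results below concern the nonlinear closed loop at every finite fleet size and include a matching converse. The mechanism is borrowed from statistical mechanics: the jobs act on the grid as thermostat variables [9], [10], and our main estimate is of the type found by Ruelle [11] and Jarzynski [12].

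Sections II and III describe the jobs and the grid. Section IV presents the local law, Section V the fundamental limits, and Section VI concludes. Proofs are in the appendices.

## II. Preliminaries

### A. Notation

We write $|\cdot|$ for the Euclidean norm, $Z$ for a standard normal variable, and $\operatorname{sat}_k(y)=\max\{-k,\min\{y,k\}\}$. For a nonnegative process $X$,
$$\langle X\rangle:=\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^T X(t)\,dt .$$

### B. Jobs as Stochastic Hybrid Systems

**Definition 1.** A *job* consists of a finite mode set $\mathcal Q$, powers $p_q$ that are not all equal, an irreducible transition matrix $P$ with stationary vector $\pi$, and dwell-time laws $F_q$ with means $\bar\ell_q$. Each mode is of one of two types.

- In a *timed* mode, $F_q$ is concentrated on a bounded subset of $(0,\infty)$. The state is $z=(q,\ell,s)$, where $\ell\sim F_q$ is drawn on entry. At speed $v$, the timer obeys $\dot s=v$ from $s=0$, and the mode ends at $s=\ell$.
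- In a *memoryless* mode, $F_q$ is exponential. The state is $z=q$, and at speed $v$ the mode ends at rate $v/\bar\ell_q$.

When mode $q$ ends, the next mode is $r$ with probability $P_{qr}$. Self-transitions are allowed. Different jobs use independent random draws. □

Let $\bar\ell=\sum_q\pi_q\bar\ell_q$. The stationary law at unit speed gives mass $\pi_qF_q(d\ell)\,ds/\bar\ell$ to the timed states, $0\le s<\ell$, and mass $\pi_q\bar\ell_q/\bar\ell$ to a memoryless state. Let $\bar p=\sum_q\pi_q\bar\ell_qp_q/\bar\ell$ be the mean power, and put $\tilde p_q=p_q-\bar p$.

Since $P$ is irreducible and $\sum_q\pi_q\bar\ell_q\tilde p_q=0$, the equations
$$\pi_rc_r=\sum_q\pi_qP_{qr}\,(c_q+\tilde p_q\bar\ell_q),\qquad r\in\mathcal Q,\tag{1}$$
have a solution $c$, unique up to an additive constant.

**Definition 2.** The *energy surplus* of a job is
$$E(z):=\begin{cases}c_q+\tilde p_q s,& q\text{ timed},\\ c_q+\tilde p_q\bar\ell_q,& q\text{ memoryless}.\end{cases}$$
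Its *energy swing* is $e:=\sup_z|E(z)|>0$, with the additive constant chosen to minimize $e$. □

By (1), each $c_r$ is an average of exit values of $E$. Hence $|c_r|\le e$.

**Example 1.** For a periodic training job, $P$ is a cyclic permutation and the dwell times are deterministic. Then $E$ is the running integral of $p-\bar p$ over the cycle. In the inference model of [1], successive modes are independent, so $P_{qr}=\pi_r$. Then $c$ is constant and $E=c+\tilde p_qs$, whatever the dwell-time laws. Definition 1 also allows correlated mode sequences, as in the semi-Markov models of [13]. It does not cover adversarial switching. □

A *fleet* is a finite collection of jobs $j=1,\dots,N$, which may all differ. We write $\tilde p_j$ and $E_j$ for the current values for job $j$, $e_j$ for its swing, and $\nu$ for the product of the stationary laws.

## III. Power Transmission System with Retimed Datacenter Loads

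### A. Network and Frequency Divider

We use the network model of [1]. The network is connected, with susceptance Laplacian $B$. There are $n\ge1$ *dynamic* buses, which host synchronous generators or grid-forming inverters and have diagonal inertia matrix $M\succ0$. Those in a possibly empty subset $\mathcal G$ have governors with time constants $\tau_i>0$ and droops $R_i>0$. All other buses are *algebraic*. Bus $i$ has a damping or frequency-response coefficient $d_i\ge0$, which is positive at dynamic buses.

Partition $B$ into dynamic and algebraic blocks, and let $\omega\in\mathbb R^n$ collect the dynamic frequency deviations. The frequency divider [14] gives the algebraic frequencies as $\widehat H\omega$, where $\widehat H=-B_{aa}^{-1}B_{ad}$. Thus every bus frequency has the form
$$\omega_i=h_i^\top\omega,$$
with $h_i$ a canonical vector or a transposed row of $\widehat H$. Define the damping matrix and the *effective inertias* by
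$$D:=\sum_id_ih_ih_i^\top\succ0,\qquad m_i:=(h_i^\top M^{-1}h_i)^{-1}.$$

### B. Schedulers

Job $j$ is located at an arbitrary bus $i(j)$, and bus $i$ hosts $N_i$ jobs. Fix a speed tolerance $\delta\in(0,1)$.

**Definition 3.** A *scheduler* chooses speeds $v_j(t)\in[1-\delta,1+\delta]$ and factors $g_j(t)\in[0,1]$. Job $j$ then draws the power $\bar p_j+g_j\tilde p_j$. The choices may depend on the history of the grid, the history of all jobs, and independent randomization, but not on future draws or future memoryless transitions. □

The fraction $1-g_j$ of the swing is absorbed by an on-site buffer. The case $g_j\equiv1$ is called *pure retiming*. As in [1], the power of a mode does not depend on the timer rate. Speeds above one correspond to a nominal schedule that is slower than the hardware limit by the factor $1+\delta$.

### C. Reduction of the DAE

We assume that the set points balance the mean demand, and we measure all variables from the resulting equilibrium. Let $\vartheta_d,\vartheta_a$ be the angles, $P_a$ the load deviations at algebraic buses, and $K$ the diagonal matrix of their coefficients $d_i$. The algebraic equations read
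$$B_{ad}\vartheta_d+B_{aa}\vartheta_a=-P_a-K\widehat H\omega.$$
The power leaving the dynamic buses is therefore $L\vartheta_d+\widehat H^\top(P_a+K\widehat H\omega)$, where $L$ is the Kron-reduced Laplacian.

Write $\theta=C\vartheta_d$ for the angles relative to a reference bus, so that $L=C^\top L_0C$ with $L_0\succ0$. The differential states are continuous at switches and satisfy
$$\begin{aligned}\dot\theta&=C\omega,\\ M\dot\omega&=-D\omega-C^\top L_0\theta+S_{\mathcal G}p_m-\textstyle\sum_jh_{i(j)}g_j\tilde p_j+w,\\ \tau_i\dot p_{m,i}&=-p_{m,i}-\omega_i/R_i,\qquad i\in\mathcal G.\end{aligned}\tag{2}$$
Here $S_{\mathcal G}$ is a selector matrix. The input $w$ is a deterministic, bounded, piecewise Lipschitz disturbance, which is zero unless stated otherwise.

With $x=(\theta,\omega,p_m)$ and $b_i=(0,M^{-1}h_i,0)$, the undisturbed system is
$$\dot x=Ax-\sum_jb_{i(j)}g_j\tilde p_j.$$
Set $Q=\operatorname{blkdiag}(L_0,M,\operatorname{diag}(\tau_iR_i))$ and $W=\operatorname{blkdiag}(0,D,\operatorname{diag}(R_i))$. Direct computation gives
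$$QA+A^\top Q=-2W,\qquad b_i^\top Qx=\omega_i,\qquad b_i^\top Qb_i=1/m_i.\tag{3}$$
The results are expressed through two constants:
$$\Gamma_0:=\sum_i\frac{d_i}{m_i},\qquad \Gamma:=-\operatorname{tr}A=\Gamma_0+\sum_{i\in\mathcal G}\frac1{\tau_i}.$$

### D. Performance Measures

For bus weights $a_i\ge0$, define the frequency cost, the retiming effort, and the buffering effort by
$$J_a:=\Big\langle\sum_ia_i\omega_i^2\Big\rangle,\quad U_a:=\Big\langle\sum_j\frac{a_{i(j)}}{N_{i(j)}}\frac{(v_j-1)^2}{e_j^2}\Big\rangle,\quad S_a:=\Big\langle\sum_j\frac{a_{i(j)}}{N_{i(j)}}\frac{1-g_j}{e_j^2}\Big\rangle .$$
We omit the subscript when $a=d$, so that $J=\langle\omega^\top D\omega\rangle$. The efforts are averages over the jobs at each bus. Division by $e_j^2$ makes $J_aU_a$ invariant under a common rescaling of all job powers. Initial laws are assumed to have finite second moments.

## IV. Frequency Bounds under Local Retiming

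### A. The Retiming Law

For $k>0$, let
$$G_k(y):=\exp(y^2/2)\int_{|y|}^\infty\min\{r,k\}\exp(-r^2/2)\,dr .$$
Fix a gain $\beta>0$ common to all jobs. For job $j$ at bus $i$, put $\varepsilon_j:=e_j\sqrt{\beta/m_i}$ and apply
$$v_j=1-E_j\operatorname{sat}_{\delta/e_j}(\beta\omega_i),\qquad g_j=G_{\delta/\varepsilon_j}\big(\sqrt{\beta m_i}\,\omega_i\big).\tag{4}$$

Away from saturation, the speed is $1-\beta E_j\omega_i$. When the frequency is low, a job that has recently consumed more than its mean speeds up, and one that has consumed less slows down. The buffering compensates for the saturation, and $G_k(y)\to1$ as $k\to\infty$. The only network parameter a job needs is the scalar $m_i$.

Let $\mu:=\mathcal N(0,Q^{-1}/\beta)\otimes\nu$.

### B. Mean-Square Bounds

The following theorem is the first main result. Its proof is in Appendix B.

**Theorem 1.** *For every fleet and every $\beta>0$, the closed loop (2), (4) has the following properties.*

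*(a) For (Lebesgue $\otimes\,\nu$)-almost every initial condition, almost surely,*
$$\limsup_{T\to\infty}\Big(\frac1T\int_0^T\omega^\top D\omega\,dt\Big)^{1/2}\le\sqrt{\frac\Gamma\beta}+\limsup_{T\to\infty}\Big(\frac1T\int_0^Tw^\top D^{-1}w\,dt\Big)^{1/2}.$$

*(b) If $w=0$ and the initial law is $\mu$, then for all $T,r>0$,*
$$\mathbb P\Big(\int_0^T\omega^\top D\omega\,dt\ge\frac{\Gamma T+r}\beta\Big)\le\exp(-r),$$
*and*
$$J\le\Gamma/\beta,\qquad U\le\beta\Gamma,\qquad S\le\beta\Gamma/(2\delta^2).$$

*(c) Suppose that all buses are dynamic, and replace the DC flows by lossless sine flows. Then (a) holds on the event that the unwrapped relative angles satisfy $|\theta(t)|/t\to0$.* □

**Remark 1.** Suppose that all swings are at most $\bar e$, and let $\chi=\max_ih_i^\top D^{-1}h_i$. Given $\eta>0$, choose $\beta=\eta^2/(\chi\Gamma\bar e^2)$. Since $\omega_i^2\le\chi\,\omega^\top D\omega$ and $1/m_i\le\chi\Gamma_0$, part (b) and Lemma 2 give, for every job,
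$$\langle(v_j-1)^2\rangle\le\eta^2,\qquad\langle1-g_j\rangle\le\frac{\eta^2}{2\delta^2},\qquad J\le\frac{\chi\Gamma^2\bar e^2}{\eta^2}.$$
The frequency guarantee thus limits the size of an individual job, but not the number of jobs. □

**Remark 2.** The bound contains no resonance factor. For example, if $D=\gamma M$ and $\mathcal G=\emptyset$, then $\langle\omega^\top M\omega\rangle\le n/\beta$ for every $\gamma>0$, however small. The theorem says nothing about identical periodic jobs started in exactly the same phase, since such initial conditions form a null set. □

### C. Gaussian Tails with a Shared Dither

Bounds at each bus and each time can be obtained by adding an artificial signal to the measurement. Let $x^\circ$ be the stationary solution, with law $\mathcal N(0,Q^{-1}/\beta)$, of
$$dx^\circ=Ax^\circ dt+\sqrt{2/\beta}\;Q^{-1}W^{1/2}\,d\mathsf B,$$
where $\mathsf B$ is a Brownian motion. This law is stationary by (3). The sites can generate $x^\circ$ from the network model and a shared seed, without real-time communication.

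**Theorem 2.** *Let every job apply (4) with $\omega_i+\omega_i^\circ$ in place of $\omega_i$. Let $w=0$, $x(0)=0$, and $z(0)\sim\nu$, with $x^\circ$ independent of the jobs' initial states and draws. Then, for every fleet and every $t\ge0$, the pair $(x(t)+x^\circ(t),z(t))$ has law $\mu$. Consequently, for every nonzero vector $\zeta$ and every $r>0$,*
$$\mathbb P\Big(|\zeta^\top x(t)|\ge2r\sqrt{\zeta^\top Q^{-1}\zeta/\beta}\Big)\le2\exp(-r^2/2).$$
*Moreover, for every bus, job, and time,*
$$\mathbb E\,\omega_i^2\le\frac4{\beta m_i},\quad\mathbb E\,v_j=1,\quad\mathbb E(v_j-1)^2\le\varepsilon_j^2,\quad\mathbb E(1-g_j)=\mathbb P\Big(|Z|>\frac\delta{\varepsilon_j}\Big).$$ □

**Remark 3.** Theorem 2 covers all bus frequencies and all differential states, including relative rotor angles. Algebraic angles contain a term proportional to the instantaneous load, and no fleet-independent bound is claimed for them. □

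**Example 2.** Consider two identical areas without governors, each storing 50 GJ of kinetic energy at 60 Hz, so that $m_i\approx1667$ MJ/Hz. Each area hosts any positive number of training jobs with a square-wave swing of $\pm1$ MW and a period of 2 s, so that $e_j=0.5$ MJ. Take $\varepsilon_j=1\%$ and $\delta=4\%$.

Averaged over the two areas, Theorem 1 bounds the root-mean-square frequency deviation by 30 mHz, the root-mean-square speed change by 1%, and the buffered fraction by 3.2%. These bounds hold even if the inter-area mode is at 0.5 Hz and is almost undamped. With dither, the frequency bound is 60 mHz in each area and the mean buffered fraction is about $6.3\times10^{-5}$. □

## V. Fundamental Limits of Causal Scheduling

### A. A Lower Bound for Fast Inference Fleets

The extremal fleets consist of many rapidly switching random jobs. Fix weights $a\ge0$, not all zero. For small $e>0$, let $\mathcal F_e$ have $N_i=\lfloor a_ie^{-3/2}\rfloor$ jobs at bus $i$. Each job alternates between two memoryless modes with $\tilde p=\pm1$ and mean dwell time $2e$. By (1), its surplus is $E=e\tilde p$ and its swing is $e$.

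**Theorem 3.** *For each small $e$, choose any scheduler and initial law for $\mathcal F_e$. Suppose that, as $e\to0$, the quantities $\langle|\omega|^2\rangle$ and $U_a$ remain bounded and $eS_a\to0$. Then*
$$\liminf_{e\to0}J_aU_a\ge\Big(\sum_i\frac{a_i}{m_i}\Big)^2.$$ □

**Remark 4.** The hypotheses allow speed changes of order $e$ and a mean buffered fraction $o(e)$. Concentrating $a$ on bus $i$ gives, asymptotically,
$$\operatorname{rms}(\omega_i)\cdot\operatorname{rms}(v-1)\ge e/m_i .$$
Theorem 2 achieves at most $2e_j/m_i$ for every job of every fleet, at all buses simultaneously. □

### B. The Minimax Trade-Off

For a budget $\bar U>0$, define
$$J^*(\bar U):=\sup_{\text{fleets}}\ \inf\big\{J:\ U\le\bar U,\ S\le\bar U/\delta^2\big\}.$$
The infimum is over all schedulers and initial laws. In particular, the scheduler may be centralized and tailored to the fleet. Define $J^*_{\rm pure}(\bar U,\bar e)$ in the same way, but allow only pure retiming and only fleets whose swings are at most $\bar e$.

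**Theorem 4.** *For every network of Section III, every $\delta\in(0,1)$, and every $\bar U>0$,*
$$\frac{\Gamma_0^2}{\bar U}\le J^*(\bar U)\le\frac{\min\{\Gamma^2,4\Gamma_0^2\}}{\bar U},\qquad\frac{\Gamma_0^2}{\bar U}\le\lim_{\bar e\downarrow0}J^*_{\rm pure}(\bar U,\bar e)\le\frac{\Gamma_0\Gamma}{\bar U}.$$
*In particular, if there are no governors, then*
$$J^*(\bar U)=\lim_{\bar e\downarrow0}J^*_{\rm pure}(\bar U,\bar e)=\frac1{\bar U}\Big(\sum_i\frac{d_i}{m_i}\Big)^2,$$
*and the local law (4) with $\beta=\bar U/\Gamma_0$ is minimax optimal.* □

**Remark 5.** Without governors, neither communication nor knowledge of the other jobs improves the worst case. The second limit shows that the optimal constant does not come from buffering, since a centralized scheduler approaches it with pure retiming. Optimality is in the worst case over fleets. A particular fleet, such as a purely periodic one, may admit a better schedule. □

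## VI. Conclusion

Using the timers of the switched DAE model as control inputs removes the growth of the mean-square frequency deviation with fleet size. The worst-case cost of doing so is set by the ratios of damping to effective inertia. It is determined exactly without governors and within a factor of four with them.

The analysis assumes exact job statistics, instantaneous measurements, and mode powers that do not depend on speed. It measures buffering by its mean use rather than by storage capacity. Measurement delay, speed-dependent power, and the exact constant with governors remain open.

## Appendix A. Auxiliary Lemmas

**Lemma 1.** *Let a fleet be coupled to a Euclidean state $x$ by*
$$\dot x=f(t,x)-\sum_jb_{i(j)}g_j(x)\tilde p_j,\qquad v_j=1-u_j(x)E_j.$$
*Assume that $f$ is locally Lipschitz, $C^1$ in $x$, and of at most linear growth. Assume that each $g_j$ is bounded and $C^1$, and that each $u_j$ is locally Lipschitz with $e_j|u_j|\le\delta$. Let $\rho(x)>0$ be a $C^1$ function such that*
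$$b_{i(j)}^\top\nabla(\rho g_j)=-\rho u_j\quad\text{for all }j,\tag{5}$$
*and put $V=\rho^{-1}\operatorname{div}_x(\rho f)$. Then, for all $T>0$ and all measurable $\varphi\ge0$,*
$$\int\mathbb E_{x,z}\Big[\exp\Big(\int_0^TV\,dt\Big)\varphi(x(T),z(T))\Big]\rho\,dx\,d\nu\le\int\varphi\,\rho\,dx\,d\nu.\tag{6}$$

**Proof.** Let a label $\lambda$ list the modes of all jobs and the dwell times $\ell_j$ of those in timed modes. Then $\nu=\Lambda(d\lambda)\,ds$, where $\Lambda$ is a product measure and $s$ collects the active timers. Between jumps, the point $(t,x,s)$ moves in the box
$$[0,T]\times\mathbb R^{\dim x}\times\textstyle\prod_{j\text{ timed}}[0,\ell_j]$$
along the locally Lipschitz field $X=(1,\dot x,(v_j)_{j\text{ timed}})$.

Summing over the jobs in memoryless modes, define
$$\alpha_{\rm out}=\sum_j\frac{v_j}{\bar\ell_{q_j}},\qquad\alpha_{\rm in}=\sum_j\frac{1-u_jc_{q_j}}{\bar\ell_{q_j}}.$$
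Both are nonnegative. By (5), the load of job $j$ contributes $\rho u_j\tilde p_j$ to $\operatorname{div}(\rho X)$. For a timed job, this cancels against $\partial_{s_j}(\rho v_j)=-\rho u_j\tilde p_j$. For a memoryless job, $u_j\tilde p_j$ is its contribution to $\alpha_{\rm in}-\alpha_{\rm out}$. Therefore
$$\operatorname{div}(\rho X)=(V+\alpha_{\rm in}-\alpha_{\rm out})\rho.\tag{7}$$

Define an inflow measure $I$ and an outflow measure $O$ by the following densities with respect to Lebesgue measure on the indicated sets, integrated against $\Lambda$.

| | Time face | Timer faces | Interior |
|---|---|---|---|
| $I$ | $\rho$ on $\{t=0\}$ | $\rho v_j$ on $\{s_j=0\}$ | $\alpha_{\rm in}\rho$ |
| $O$ | $\rho$ on $\{t=T\}$ | $\rho v_j$ on $\{s_j=\ell_j\}$ | $\alpha_{\rm out}\rho$ |

Each interior summand is marked by the job to which it belongs.

*Flows.* Let the kernel $\mathsf K$ follow the process until its next jump or until time $T$, and record the endpoint with weight $\exp(\int V\,dt)$. We claim that $I\mathsf K=O$.

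All timers increase at rate at least $1-\delta$, and $x$ cannot escape in finite time in either direction. Hence the box is a union of flow lines running from an inflow face to an outflow face. Lines that meet an edge form a null set. Parametrize the remaining lines by their entry point and the elapsed time $r$.

By Liouville's formula and (7), $\rho\,dt\,dx\,ds$ equals the entry flux times $\mathsf n(r)\,dr$, where
$$\mathsf n'=(V+\alpha_{\rm in}-\alpha_{\rm out})\mathsf n,\qquad\mathsf n(0)=1.$$
Likewise, the exit flux is the entry flux times the final value of $\mathsf n$. Variation of constants gives
$$\mathsf n(r)=\exp\Big(\int_0^r(V-\alpha_{\rm out})\Big)+\int_0^r(\alpha_{\rm in}\mathsf n)(r')\exp\Big(\int_{r'}^r(V-\alpha_{\rm out})\Big)dr'.$$
The right side is the weighted mass, per unit of entry flux, that is injected by $I$ and survives to $r$ without jumping. This mass stops in the interior at rate $\alpha_{\rm out}\mathsf n$, and the remainder leaves through the outflow face. This proves the claim.

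*Jumps.* Let $\mathsf J$ be the jump kernel on $\{t<T\}$, extended by zero to $\{t=T\}$. Fix $j$, $t$, $x$, and the states of the other jobs. For either type of mode, the total outflow of job $j$ from mode $q$ has density
$$\rho\,\pi_q\big[1-u_j(c_q+\tilde p_q\bar\ell_q)\big]/\bar\ell .$$
Multiply by $P_{qr}$ and sum over $q$. By (1), the result is $\rho\,\pi_r(1-u_jc_r)/\bar\ell$. After the new dwell time is drawn, this is exactly the inflow to mode $r$. Hence $O\mathsf J=I|_{\{t>0\}}$.

*Iteration.* Let $I_k$ be the weighted law of the starting point of the $k$th flow segment. Then $I_0=I|_{\{t=0\}}$ and $I_{k+1}=I_k\mathsf K\mathsf J$. Since $I=I_0+I\mathsf K\mathsf J$, induction gives $\sum_{k\le l}I_k\le I$ for all $l$. In particular, simultaneous jumps have measure zero at each stage.

The speeds are bounded, so there are almost surely finitely many jumps before $T$. The weighted terminal law is therefore
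$$\Big(\sum_kI_k\mathsf K\Big)\Big|_{\{t=T\}}\le O|_{\{t=T\}},$$
which is (6). ∎

The next lemma shows that $G_k$ solves Stein's equation [15] for the saturation.

**Lemma 2.** *The function $G_k$ is $C^1$, takes values in $(0,1]$, and satisfies*
$$yG_k(y)-G_k'(y)=\operatorname{sat}_k(y),\qquad1-G_k(y)\le\frac{y^2+2}{6k^2},\qquad\mathbb E[1-G_k(Z)]=\mathbb P(|Z|>k).$$
*The law (4) satisfies (5) with $\rho=\exp(-\beta x^\top Qx/2)$ and $u_j=\operatorname{sat}_{\delta/e_j}(\beta\omega_{i(j)})$.*

**Proof.** Since $\operatorname{sat}_k$ is odd,
$$G_k(y)=\exp(y^2/2)\int_y^\infty\operatorname{sat}_k(r)\exp(-r^2/2)\,dr.$$
Differentiation gives the first identity. Next,
$$1-G_k(y)=\exp(y^2/2)\int_{|y|}^\infty(r-k)_+\exp(-r^2/2)\,dr\ge0.$$
The upper bound follows from $(r-k)_+\le4r^3/(27k^2)$ and
$$\int_{|y|}^\infty r^3\exp(-r^2/2)\,dr=(y^2+2)\exp(-y^2/2).$$
Fubini's theorem and integration by parts give
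$$\mathbb E[1-G_k(Z)]=\mathbb E\big[|Z|(|Z|-k)_+\big]=\mathbb P(|Z|>k).$$

Finally, let $i=i(j)$, $y=\sqrt{\beta m_i}\,\omega_i$, and $k=\delta/\varepsilon_j$. By (3),
$$b_i^\top\nabla(\rho g_j)=-\rho\sqrt{\beta/m_i}\,\big(yG_k(y)-G_k'(y)\big)=-\rho u_j.\qquad∎$$

## Appendix B. Proofs of the Frequency Bounds

### A. Proof of Theorem 1

Apply Lemma 1 with $f=Ax+(0,M^{-1}w,0)$ and with $\rho$ as in Lemma 2. If $w$ has discontinuities, apply it on successive pieces and use the Markov property. By (3),
$$V=\beta(x^\top Wx-\omega^\top w)-\Gamma.$$
This function is bounded below, because $D\succ0$ and $w$ is bounded. Taking $\varphi=1$ in (6) gives
$$\mathbb E_\mu\exp\Big(\int_0^TV\,dt\Big)\le1.\tag{8}$$

*(a)* Markov's inequality and the Borel–Cantelli lemma show that, almost surely, $\int_0^TV\,dt\le2\log T$ for all large integers $T$. Since $V$ is bounded below, it follows that, for real $T$,
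$$\limsup_{T\to\infty}\frac1T\int_0^T(\omega^\top D\omega-\omega^\top w)\,dt\le\frac\Gamma\beta.$$
Apply the Cauchy–Schwarz inequality to the term $\omega^\top w$ and solve the resulting quadratic inequality. This proves (a), since $\mu$ has the same null sets as Lebesgue $\otimes\,\nu$.

*(b)* The probability bound follows from (8) by Markov's inequality, and $J\le\Gamma/\beta$ follows by Jensen's inequality. By (4) and Lemma 2, a job at bus $i$ satisfies
$$\frac{(v_j-1)^2}{e_j^2}\le\beta^2\omega_i^2,\qquad\frac{1-g_j}{e_j^2}\le\frac{\beta^2\omega_i^2+2\beta/m_i}{6\delta^2}.\tag{9}$$
Thus $U\le\beta^2J\le\beta\Gamma$, and $S\le(\beta^2J+2\beta\Gamma_0)/(6\delta^2)\le\beta\Gamma/(2\delta^2)$.

*(c)* With sine flows, $L_0\theta$ is replaced by $\nabla\Phi(\theta)$, where $\Phi$ is a sum of cosines and a linear function. Hence $|\Phi(\theta)|\le C_1(1+|\theta|)$. Replace $\theta^\top L_0\theta/2$ by $\Phi(\theta)$ in $\rho$. Condition (5) and the function $V$ are unchanged.

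Fix $\eta>0$ and take $\varphi=\mathbf 1\{|\theta|\le\eta T\}$ in (6). Under the $\sigma$-finite initial measure $\rho\,dx\,d\nu$, the event
$$\Big\{|\theta(T)|\le\eta T,\ \int_0^TV\,dt>(\beta C_1+1)\eta T\Big\}$$
has measure at most $C_2(\eta T)^{n-1}\exp(-\eta T)$. This is summable over integers $T$. Apply the Borel–Cantelli lemma, let $\eta\downarrow0$ along a sequence, and conclude as in (a). ∎

### B. Proof of Theorem 2

We approximate $\hat x=x+x^\circ$ by processes that preserve $\mu$ exactly. Fix a step $\Delta>0$ and set $\hat x^\Delta(0)=x^\circ(0)$. Between multiples of $\Delta$, let
$$\dot{\hat x}^\Delta=-\sum_jb_{i(j)}g_j\tilde p_j,$$
with (4) evaluated at $\hat x^\Delta$. By Lemma 1 with $f=0$, this evolution maps $\mu$ to a measure bounded above by $\mu$. Both are probability measures, so they are equal.

At time $l\Delta$, apply the update
$$\hat x^\Delta\mapsto\exp(A\Delta)\hat x^\Delta+\big[x^\circ(l\Delta)-\exp(A\Delta)x^\circ((l-1)\Delta)\big].$$
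The bracket is independent of the past. The update is therefore the transition kernel of $x^\circ$, which preserves the Gaussian factor of $\mu$ and leaves the jobs unchanged. Hence $(\hat x^\Delta(t),z^\Delta(t))\sim\mu$ for all $t$.

To pass to the limit, fix unit-speed sample paths $\mathsf z_j$ and write $z_j^\Delta(t)=\mathsf z_j(\sigma_j^\Delta(t))$, where $\sigma_j^\Delta(t)=\int_0^tv_j\,dr$. With $t_\Delta=\Delta\lfloor t/\Delta\rfloor$,
$$\hat x^\Delta(t)=x^\circ(t_\Delta)-\int_0^t\exp\big(A(t_\Delta-r_\Delta)\big)\sum_jb_{i(j)}g_j\tilde p_j\,dr.$$
The loads and speeds are bounded. On compact intervals, the clocks $\sigma^\Delta$ are therefore equi-Lipschitz, and $\hat x^\Delta-x^\circ$ is uniformly within $o(1)$ of a bounded equi-Lipschitz family. Thus every sequence $\Delta\to0$ has a uniformly convergent subsequence.

Each limiting clock has slope at least $1-\delta$, so the job states converge at all but finitely many times in each compact interval. By dominated convergence, the limit solves the closed-loop integral equations. Their solution is unique, because the equations are locally Lipschitz between jumps and the clocks are strictly increasing. Hence the whole family converges. It follows that $(\hat x(t),z(t))\sim\mu$ for almost every $t$, and then for every $t$ by right continuity.

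Now $x=\hat x-x^\circ$ is a difference of two vectors with law $\mathcal N(0,Q^{-1}/\beta)$. A union bound and $\mathbb P(|Z|\ge r)\le\exp(-r^2/2)$ give the tail estimate. The triangle inequality in $L^2$ gives $\mathbb E\,\omega_i^2\le4/(\beta m_i)$.

Finally, $\sqrt{\beta m_i}\,\hat\omega_i(t)$ is standard normal and independent of $z(t)$. The remaining claims follow from (4), the oddness of the saturation, and Lemma 2. ∎

## Appendix C. Proofs of the Fundamental Limits

### A. Proof of Theorem 3

Put $\Gamma_a=\sum_ia_i/m_i$. In sums over jobs, $i$ stands for $i(j)$. At every bus that hosts jobs,
$$e^{3/2}\le a_i/N_i.\tag{10}$$

*Step 1: the total surplus is small.* Let $Y_i=e\sum_{j:\,i(j)=i}\tilde p_j$. Job $j$ changes sign at rate $v_j/(2e)$. With sums over the jobs at bus $i$, the drift of $Y_i^2$ is
$$-\frac{2Y_i^2}e-2Y_i\sum_j(v_j-1)\tilde p_j+2e\sum_jv_j\le-\frac{Y_i^2}e+e\Big(\sum_j|v_j-1|\Big)^2+4eN_i.$$
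For fixed $e$, the process $Y_i$ is bounded. Averaging over time and using the Cauchy–Schwarz inequality gives, when $a_i>0$,
$$\langle Y_i^2\rangle\le e^4N_i^2U_a/a_i+4e^2N_i\le a_i(eU_a+4\sqrt e)\to0.$$

Define
$$y=M\omega-\sum_ih_iY_i,\qquad\|y\|^2=y^\top M^{-1}y.$$
Then, for a constant $C_0$ independent of $e$,
$$\langle\|y\|^2\rangle\le C_0,\qquad\Big\langle\sum_ia_i(h_i^\top M^{-1}y)^2\Big\rangle\le J_a+o(1).\tag{11}$$

*Step 2: a test function.* Fix $R>0$ and let $\phi(y)=R^2(1+\|y\|^2/R^2)^{1/2}$. Its first three derivatives are bounded, and
$$|h_i^\top\nabla\phi|\le|h_i^\top M^{-1}y|,\qquad\nabla^2\phi\succeq\frac{M^{-1}}{(1+\|y\|^2/R^2)^{3/2}}\succeq\Big(1-\frac{3\|y\|^2}{2R^2}\Big)M^{-1}.\tag{12}$$

The angles need not stay bounded as $e\to0$. We remove their effect by centering the gradient on each window $[t,t+1]$. With $\mathfrak F_t$ the history up to time $t$, let
$$\gamma_t=\mathbb E\Big[\int_t^{t+1}\nabla\phi(y(r))\,dr\,\Big|\,\mathfrak F_t\Big],\qquad\xi(r)=\nabla\phi(y(r))-\gamma_t.$$

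Let $f=-D\omega-C^\top L_0\theta+S_{\mathcal G}p_m$. Between jumps, $\dot y=f-\sum_jh_ig_j\tilde p_j$. A sign change of job $j$ adds $2e\tilde p_jh_i$ to $y$. Apply Dynkin's formula to $\phi(y)-\gamma_t^\top y$ and expand the jumps to second order:
$$\begin{aligned}\mathbb E\big[\phi(y)-\gamma_t^\top y\big]_t^{t+1}=\mathbb E\int_t^{t+1}\Big[&\xi^\top f+\sum_j(\xi^\top h_i)(1-g_j)\tilde p_j+\sum_j(\xi^\top h_i)(v_j-1)\tilde p_j\\&+e\sum_jv_j\big(h_i^\top\nabla^2\phi\,h_i+O(e)\big)\Big]dr.\end{aligned}\tag{13}$$

*Step 3: estimates.* Multiply (13) by $\sqrt e$, average over $t\in[0,T]$, and let $T\to\infty$. Constants below may depend on $R$ but not on $e$. Note that $\xi$ is bounded.

- **Left side.** It is $O(\sqrt e)$, by (11) and the Lipschitz continuity of $\phi$.
- **Network force.** The definition of $\gamma_t$ gives $\mathbb E\int_t^{t+1}\xi(r)^\top C^\top L_0\theta(t)\,dr=0$. The rest of $f$ is linear in $\omega$, $p_m$, and $\theta(r)-\theta(t)=\int_t^rC\omega$. These have bounded mean-square averages, since $p_m$ is a stable filter of $\omega$. The contribution is $O(\sqrt e)$.
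- **Buffering.** By (10), the contribution is $O(eS_a)=o(1)$.
- **Retiming.** By (10), the scaled integrand is at most
$$\sum_j\frac{a_i}{N_i}\,|\xi^\top h_i|\,\frac{|v_j-1|}e$$
in absolute value. Centering does not increase second moments. The Cauchy–Schwarz inequality, (11), and (12) therefore bound the contribution by $\sqrt{J_aU_a}+o(1)$.
- **Jumps.** We have $N_ie^{3/2}\to a_i$, and $\langle e^{3/2}\sum_j|v_j-1|\rangle=O(e)$ by (10). By (11) and (12), the contribution is at least $\Gamma_a\big(1-3C_0/(2R^2)\big)-o(1)$.

Combining these estimates gives
$$\Gamma_a\Big(1-\frac{3C_0}{2R^2}\Big)\le\liminf_{e\to0}\sqrt{J_aU_a}.$$
Let $R\to\infty$. ∎

### B. Proof of Theorem 4

*Lower bounds.* Suppose that either minimax value is below $\Gamma_0^2/\bar U$. Take the fleets $\mathcal F_e$ with $a=d$. For all small $e$, they then admit feasible schedulers whose costs $J$ stay below a fixed number smaller than $\Gamma_0^2/\bar U$. Since $D\succ0$, the quantity $\langle|\omega|^2\rangle$ is bounded, and so are $U$ and $S$. This contradicts Theorem 3.

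*Upper bounds for $J^*$.* Theorem 1(b) with $\beta=\bar U/\Gamma$ gives a feasible scheduler with $J\le\Gamma^2/\bar U$. Theorem 2 with $\beta=\bar U/\Gamma_0$ gives $U\le\bar U$ and $J\le4\Gamma_0^2/\bar U$. In the latter case, (9) applied to $\hat\omega_i$ gives $S\le\bar U/(2\delta^2)$, so this scheduler is also feasible.

*Upper bound for pure retiming.* The limit in $\bar e$ exists by monotonicity. Put $A_0=A+Q^{-1}W$. By (3), $QA_0$ is skew-symmetric, and hence $\operatorname{tr}A_0=0$. The scheduler simulates a lossless copy of the grid, driven by the actual loads:
$$\dot{\hat x}=A_0\hat x-\sum_jb_{i(j)}\tilde p_j.$$
Let $r=(\beta\hat x^\top Q\hat x)^{1/2}$ and $k=\delta/\max_j\varepsilon_j$. Apply $g_j=1$ and $v_j=1-u_jE_j$, where
$$u_j=\beta\hat\omega_{i(j)}\min\{1,k/r\}.$$
By (3), $|\hat\omega_i|\le r/\sqrt{\beta m_i}$, so $e_j|u_j|\le\delta$.

Let $\rho$ be the probability density proportional to $\exp(-\psi(r))$, where $\psi(r)=\int_0^r\min\{s,k\}\,ds$. Then (5) holds and $\operatorname{div}(\rho A_0\hat x)=0$. By Lemma 1, the law $\rho\,d\hat x\,d\nu$ is invariant. Start the copy and the jobs from this law.

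By radial symmetry, $\hat x$ has covariance $\kappa Q^{-1}/\beta$, where $\kappa=\mathbb E r^2/\dim x$ depends only on $k$ and the dimension. Dominated convergence gives $\kappa\to1$ as $k\to\infty$. Since $|u_j|\le\beta|\hat\omega_{i(j)}|$, we have $U\le\kappa\beta\Gamma_0$.

The actual state satisfies
$$\frac d{dt}(x-\hat x)^\top Q(x-\hat x)=-2(x-\hat x)^\top Wx\le\hat x^\top W\hat x-x^\top Wx.$$
Averaging over time gives
$$J\le\langle x^\top Wx\rangle\le\langle\hat x^\top W\hat x\rangle=\frac\kappa\beta\operatorname{tr}(Q^{-1}W)=\frac{\kappa\Gamma}\beta.$$

Fix $\kappa_0>1$ and take $\beta=\bar U/(\kappa_0\Gamma_0)$. For sufficiently small $\bar e$, every fleet with swings at most $\bar e$ has $\kappa\le\kappa_0$. Then $U\le\bar U$ and $J\le\kappa_0^2\Gamma_0\Gamma/\bar U$. Let $\kappa_0\downarrow1$. ∎
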